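\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[boxed]{algorithm2e}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Short Proofs of the Quantum Upper and Lower Bounds\\ for Lasso and Ridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasso and Ridge are least-squares regression over the unit $\ell_1$-ball and the unit
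$\ell_2$-ball of $\R^d$. Chen and de Wolf showed that a quantum computer finds an
$\eps$-minimizer for Lasso in time $\tO(\sqrt d/\eps^2)$. We give a short proof of this theorem,
with the same time and space bounds. The algorithm keeps a list and a threshold, and each
round either extends the list or raises the threshold. It needs no tree data structure, no
minimum-finding and no estimate of the curvature. We also derive both of their quantum lower
bounds, $\Omega(\sqrt d/\eps^{1.5})$ for Lasso and $\Omega(d/\eps)$ for Ridge, from one coupling
argument, and prove their classical lower bound for Lasso without its logarithmic loss.
\end{abstract}

\section{Introduction}

\subsection{Linear regression with norm constraints}

Given examples $(x_1,y_1),\ldots,(x_N,y_N)\in\R^d\times\R$, least-squares regression asks for a
vector $\theta$ that makes the average of $(\ip{\theta}{x_i}-y_i)^2$ small. To limit overfitting
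one restricts the size of $\theta$. The restriction $\norm{\theta}_1\leq1$ gives
\emph{Lasso}~\cite{Tib96}, and $\norm{\theta}_2\leq1$ gives \emph{Ridge}~\cite{HK70}. The
computational task is to write down a feasible $\theta$ whose loss is within $\eps$ of the optimum.

For normalized data, Hazan and Koren~\cite{HK12} solve both problems classically in time
$\tO(d/\eps^2)$. Chen and de Wolf~\cite{CW23} determined how far a quantum computer can reduce
the dependence on $d$: to $\sqrt d$ for Lasso, and not at all for Ridge.

\subsection{Our results}

We give simpler proofs of the four bounds of~\cite{CW23}, listed in Table~\ref{tab:results}.
The only quantum results we import are amplitude estimation and amplitude amplification. The
lower bounds rely on no earlier query lower bound.

\begin{table}[hbt]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
 & \textbf{Bound} & \textbf{In~\cite{CW23}} & \textbf{Here}\\
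\hline
\textbf{Lasso} & Quantum time $\tO(\sqrt d/\eps^2)$ & Theorem 3.7 & Theorem~\ref{thm:main}\\
 & Quantum queries $\Omega(\sqrt d/\eps^{1.5})$ & Corollary 4.11 & Corollary~\ref{cor:lasso}\\
 & Classical queries $\Omega(d/\eps^2)$ & Corollary B.7 (with $\tilde\Omega$)
   & Corollary~\ref{cor:classical}\\
\hline
\textbf{Ridge} & Quantum queries $\Omega(d/\eps)$ & Corollary 5.7 & Corollary~\ref{cor:ridge}\\
\hline
\end{tabular}
\caption{The bounds proved in this paper}
\label{tab:results}
\end{table}

\subsubsection{Lasso}

The algorithm of~\cite{CW23} implements the Frank-Wolfe method~\cite{FW56}. It stores the
iterate in a modified Kerenidis-Prakash tree, and has separate estimators for the gradient and
the loss. It selects each direction by a minimum-finding routine for approximate values, which
rests on the generalized minimum-finding of~\cite{AGGW20}. An outer loop tries different
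guesses for the curvature constant and compares the results, and very small curvature is a
separate case.

Two observations make all of this unnecessary. First, let the iterate be the plain average of
a list of vertices of the $\ell_1$-ball. The tangent plane of the loss at the iterate is then,
at each vertex, the mean of a bounded expression over one random example and two random list
entries. So the list is the only data structure we need. Second, we do not need the vertex where
the tangent plane is lowest. Any vertex where it is not much above the optimal loss will do.
The optimal loss is unknown, but we can search below a threshold that starts at $0$ and goes up
whenever the search finds nothing. Convergence follows from one telescoping sum.

For the lower bound we keep the hard distributions of~\cite{CW23}, in which a hidden set of
columns is slightly biased. Their proof that this set is hard to find combines two adversary
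bounds, a reduction from exact to approximate recovery, the composition theorem for relations
of Belovs and Lee~\cite{BL20}, and a worst-case to average-case reduction. We instead move one
random element of the hidden set, couple the two random inputs, and apply Cauchy-Schwarz.

\subsubsection{Ridge}

The coupling argument allows the hidden set to contain up to half of the columns. It therefore
covers Ridge as well, and all that is left is a short calculation with the loss function.

\subsection{Related work}

The four bounds are due to Chen and de Wolf~\cite{CW23}. So is the plan of speeding up
Frank-Wolfe by a quantum search over amplitude estimates. Our Theorems~\ref{thm:lassored}
and~\ref{thm:ridgered} are condensed forms of their reductions, which build on an idea of
Cesa-Bianchi, Shalev-Shwartz, and Shamir~\cite{CSS11}.

Our other ingredients have precedents too. Freund and Grigas~\cite[Section~3.2]{FG16} analyze
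Frank-Wolfe with plain averaging and obtain the $(\log t)/t$ rate that appears below. Braun,
Pokutta, and Zink~\cite{BPZ17} replace linear minimization by a threshold search. Our iteration
is a variant of their ``lazy'' method in which the threshold tracks the optimal value rather than
the optimality gap. Wiebe, Kapoor, and Svore~\cite{WKS16} use Grover search to find perceptron
updates, and searching over an error-reduced subroutine goes back at least to~\cite{BCW98}.
The coupling argument is an instance of Ambainis's adversary method~\cite{Amb02} in weighted
form (see~\cite{Aar06}), averaged over blocks in the manner of Assouad~\cite{Ass83}. The classical
lower bound follows the bandit lower bound of Auer, Cesa-Bianchi, Freund, and
Schapire~\cite{ACFS02}.

Among later papers, Doriguello et al.~\cite{DLPRV23} carry the minimum-finding routine and the
lower-bound technique of~\cite{CW23} over to pathwise Lasso, and He and Lui~\cite{HL25} study
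quantum Frank-Wolfe with a function-value oracle. Minimum-finding from estimates has been
extended by Gao, Ji, and Wang~\cite{GJW24} and made query-optimal by Bae~\cite{Bae26}.
Ben-David and Ebtehaj~\cite{BE26} prove general composition theorems for distributional quantum
query complexity. We use none of these results.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$ and $H_n=\sum_{s=1}^n1/s$. The standard basis of $\R^d$ is
$e_1,\ldots,e_d$, and $e_W=\sum_{j\in W}e_j$. The unit $\ell_1$-ball and $\ell_2$-ball are
$B_1^d$ and $B_2^d$. The notation $\tO$ hides factors polylogarithmic in $d$, $N$ and $1/\eps$.

\subsection{Computational model and quantum algorithms}

The model is that of~\cite{CW23}. The input is a matrix $X\in\R^{N\times d}$ with rows $x_i$
and a vector $y\in\R^N$, whose entries can be queried in superposition. A classical computer
runs quantum circuits, and can write to a classical memory that these circuits read in
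superposition (a QRAM). Time counts classical operations, gates and queries of both kinds.
Query complexity counts only queries to the input. As in~\cite{CW23}, numbers have $\tO(1)$
bits and we disregard the negligible errors of finite precision. Thus arithmetic, a rotation by a
computed angle, and a uniform superposition over a range of indices each cost $\tO(1)$.

\begin{theorem}[\cite{BHMT02}, Theorems 12 and 3]\label{thm:bhmt}
Consider a unitary circuit of cost $c$ whose measured output is a label and a bit (``accept'' or
``reject''). Let $a$ be its unknown acceptance probability.
\begin{enumerate}
\item[(a)] For $\eta\in(0,1)$, a unitary circuit of cost $\tO(c/\eta)$, which uses the given
circuit as a black box, estimates $a$ within $\eta$ with probability at least $8/\pi^2$.
\item[(b)] If $a>0$, then one can sample the label conditioned on acceptance in expected time
$\tO(c/\sqrt a)$.
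\end{enumerate}
\end{theorem}

Part~(b) is usually stated as finding an accepted outcome. That outcome has the conditional
distribution, because amplitude amplification multiplies the accepting part of the state by a
scalar.

\subsection{Expected and empirical loss}

Every example has $|y|\leq1$. For Lasso we assume $\norm{x}_\infty\leq1$, and the feasible set is
$B_1^d$. For Ridge we assume $\norm{x}_2\leq1$, and the feasible set is $B_2^d$. A sample set
$S=\{(x_i,y_i)\}_{i=1}^N$ and a distribution $\D$ define the losses
\[
L_S(\theta)=\frac1N\sum_{i=1}^N(\ip{\theta}{x_i}-y_i)^2,\qquad
L_\D(\theta)=\E_{(x,y)\sim\D}\big[(\ip{\theta}{x}-y)^2\big].
\]
An \emph{$\eps$-minimizer} with respect to $S$ or $\D$ is a feasible $\theta$ whose loss is
within $\eps$ of the least loss of a feasible vector. When we solve a problem with respect to $\D$,
the input is a set $S$ of $N$ independent samples from $\D$, and the success probability is taken
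over $S$ as well. The following standard fact connects the two versions.

\begin{lemma}\label{lem:sample}
There is a constant $C$ such that the following holds for both Lasso and Ridge. If $S$ consists
of $N\geq C\log(2d)/\eps^2$ independent samples from $\D$, then with probability at least $19/20$,
every $\eps/2$-minimizer with respect to $S$ is an $\eps$-minimizer with respect to $\D$.
\end{lemma}

\begin{proof}
It suffices to have $|L_S-L_\D|\leq\eps/4$ on the feasible set. Put $\xi=(x,y)$,
$\bar\theta=(\theta,-1)$ and $\Delta=\frac1N\sum_i\xi_i\xi_i^T-\E[\xi\xi^T]$, so that
$L_S(\theta)-L_\D(\theta)=\bar\theta^T\Delta\bar\theta$. For Lasso this is at most
$4\max_{j,l}|\Delta_{jl}|$ in absolute value. By Hoeffding's inequality, that exceeds $\eps/4$
with probability at most $2(d+1)^2e^{-N\eps^2/512}$. For Ridge it is at most $2\norm{\Delta}_F$
in absolute value, and we apply Markov's inequality with
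$\E\norm{\Delta}_F^2\leq\E\norm{\xi}_2^4/N\leq4/N$.
\end{proof}

\section{Quantum algorithm for Lasso}

\subsection{Frank-Wolfe with a rising threshold}

Fix $S$. Write $L=L_S$, let $L^*$ be its minimum over $B_1^d$, and let
$V=\{\pm e_1,\ldots,\pm e_d\}$ be the set of vertices of $B_1^d$. The residuals
$r_i(\theta)=\ip{\theta}{x_i}-y_i$ are affine in $\theta$, and lie in $[-2,2]$ on $B_1^d$. The
tangent plane of $L$ at $\theta$ is the affine function
\[
g_\theta(\theta')=\frac1N\sum_{i=1}^Nr_i(\theta)\big(2r_i(\theta')-r_i(\theta)\big).
\]
The identity $b^2=a(2b-a)+(b-a)^2$ gives
\begin{equation}\label{eq:tangent}
L(\theta')=g_\theta(\theta')+\frac1N\sum_{i=1}^N\ip{\theta'-\theta}{x_i}^2.
\end{equation}
Thus $g_\theta(\theta)=L(\theta)$ and $g_\theta\leq L$. An affine function on $B_1^d$ attains
its minimum at a vertex, so
\begin{equation}\label{eq:vertex}
\min_{v\in V}g_\theta(v)\leq L^*\leq L(0)\leq1.
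\end{equation}

\begin{definition}
Let $\eta=\eps/4$. A \emph{valid answer} for $(\theta,\lambda)$ is either a vertex $v\in V$ with
$g_\theta(v)\leq\lambda+\eta$, or the symbol $\bot$, provided that $g_\theta(v)>\lambda$ for all
$v\in V$.
\end{definition}

\begin{algorithm}[hbt]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{additive error $\eps\in(0,1)$;}
Let $T$ be the least positive integer with $H_T/T\leq\eps/8$, and let $R=T+\lceil1/\eta\rceil$\;
Start with the list $(v_1)=(e_1)$ and the threshold $\lambda=0$\;
\For{$R$ rounds}{
 Obtain an answer for $(\theta^t,\lambda)$, where $\theta^t=(v_1+\cdots+v_t)/t$ is the average
 of the list\;
 If the answer is a vertex, append it to the list; if it is $\bot$, increase $\lambda$ by $\eta$\;
}
\Output{the average of the list;}
\caption{The algorithm for Lasso}
\label{alg:lasso}
\end{algorithm}

Algorithm~\ref{alg:lasso} has $R=\bigO(\log(2/\eps)/\eps)$ rounds.

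\begin{theorem}\label{thm:converge}
If all answers are valid, then Algorithm~\ref{alg:lasso} outputs an $\eps$-minimizer with
respect to $S$.
\end{theorem}

\begin{proof}
By~\eqref{eq:vertex}, the answer $\bot$ can occur only when $\lambda<L^*$. Hence
$\lambda\leq L^*+\eta\leq1+\eta$ throughout. So at most $1/\eta+1$ answers are $\bot$, and the
final list has length at least $T$. Also, every appended vertex satisfies
$g_{\theta^t}(v_{t+1})\leq L^*+2\eta$.

We have $\theta^{t+1}=(t\theta^t+v_{t+1})/(t+1)$, and therefore
$|\ip{\theta^{t+1}-\theta^t}{x_i}|\leq2/(t+1)$. Since $g_{\theta^t}$ is affine,
\eqref{eq:tangent} gives
\begin{equation}\label{eq:step}
(t+1)L(\theta^{t+1})\leq tL(\theta^t)+(L^*+2\eta)+\frac4{t+1}.
\end{equation}
Summing these inequalities and using $L(\theta^1)\leq4$, we get
$L(\theta^t)\leq L^*+2\eta+4H_t/t$. As $H_t/t$ is decreasing, this is at most $L^*+\eps$ for all
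$t\geq T$.
\end{proof}

\subsection{Finding a vertex below the threshold}

\begin{theorem}\label{thm:search}
Suppose $v_1,\ldots,v_t\in V$ are stored in QRAM, where $t\leq R$, and let $\theta$ be their
average. Given $\lambda$ and $\delta\in(0,1/2)$, a quantum algorithm finds a valid answer for
$(\theta,\lambda)$ with probability at least $1-\delta$, in expected time
$\tO(\sqrt d\log^2(1/\delta)/\eps)$.
\end{theorem}

\begin{proof}
Because each $r_i$ is affine,
\begin{equation}\label{eq:mean}
g_\theta(v)=\E_{i,s,s'}\big[r_i(v_s)\big(2r_i(v)-r_i(v_{s'})\big)\big],
\end{equation}
where $i\in[N]$ and $s,s'\in[t]$ are uniform and independent. The expression in brackets lies in
$[-12,12]$, and it takes time $\tO(1)$ to compute, since $r_i(\pm e_j)=\pm X_{ij}-y_i$. Computing
it on a uniform superposition over $(i,s,s')$ and rotating one qubit gives a circuit that, on
input $v$, accepts with probability $(12+g_\theta(v))/24$.

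Let $m=\lceil\log_{3/2}(2/\delta)\rceil$ and $\gamma=\delta/(4dm)$. By
Theorem~\ref{thm:bhmt}(a), the median of $\bigO(\log(1/\gamma))$ runs estimates $g_\theta(v)$
within $\eta/2$, except with probability $\gamma$. Accept $v$ if this estimate is at most
$\lambda+\eta/2$. This test is a unitary circuit of cost $\tO(\log(1/\gamma)/\eps)$, controlled
by $v$, and its acceptance probability $a_v$ satisfies
\[
a_v\geq1/2\quad\text{if }g_\theta(v)\leq\lambda,\qquad\qquad
a_v\leq\gamma\quad\text{if }g_\theta(v)>\lambda+\eta.
\]

Now add $\bot$ as an extra label that is always accepted, and run the test on the uniform
superposition over $V\cup\{\bot\}$. It accepts with probability at least $1/(2d+1)$. So at the
expected cost of $\tO(\sqrt d)$ tests, Theorem~\ref{thm:bhmt}(b) draws a label that equals $v$
with probability $a_v/Z$ and $\bot$ with probability $1/Z$, where $Z=1+\sum_{v\in V}a_v$. Draw $m$
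labels. Answer with the first vertex drawn, or with $\bot$ if there is none.

Since $Z\geq1$, the probability of ever drawing a vertex with $g_\theta(v)>\lambda+\eta$ is at
most $2d\gamma m=\delta/2$. If $\bot$ is not valid, then $Z\geq3/2$, and we answer $\bot$ with
probability at most $(2/3)^m\leq\delta/2$.
\end{proof}

\subsection{Quantum algorithm for Lasso with respect to $S$}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$, there is a quantum algorithm that, given any sample set $S$, finds an
$\eps$-minimizer for Lasso with respect to $S$ with probability at least $19/20$. It uses time
$\tO(\sqrt d/\eps^2)$ and $\tO(1/\eps)$ bits of QRAM and classical space.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:lasso}, obtaining the answers from Theorem~\ref{thm:search} with
$\delta=1/(40R)$. Except with probability $1/40$, all answers are valid and
Theorem~\ref{thm:converge} applies. The expected time is at most
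$R\cdot\tO(\sqrt d/\eps)=\tO(\sqrt d/\eps^2)$. Stopping at $40$ times this bound adds at most
$1/40$ to the error probability. Apart from $\tO(1)$ bits, we store only the list, which has at
most $R+1$ entries of $\lceil\log_2(2d)\rceil$ bits each. Sorting the list yields the nonzero
coordinates of the output.
\end{proof}

\paragraph{Sparsity.}
The output has $\bigO(\log(2/\eps)/\eps)$ nonzero coordinates. To get $\bigO(1/\eps)$, as the
algorithm of~\cite{CW23} does, use the weighted average $\theta^t=t^{-2}\sum_{s\leq t}(2s-1)v_s$.
In~\eqref{eq:mean}, each of $s,s'$ becomes the maximum of two independent uniform elements of
$[t]$. The step size is now $(2t+1)/(t+1)^2\leq2/(t+1)$, so~\eqref{eq:step} becomes
$(t+1)^2L(\theta^{t+1})\leq t^2L(\theta^t)+(2t+1)(L^*+2\eta)+16$. Hence
$L(\theta^t)\leq L^*+2\eta+16/t$, and $T=\lceil32/\eps\rceil$ suffices.

\subsection{Quantum algorithm for Lasso with respect to $\D$}

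\begin{corollary}
From $N=\Theta(\log(2d)/\eps^2)$ samples, a quantum algorithm finds an $\eps$-minimizer for Lasso
with respect to $\D$ with probability at least $9/10$, in time $\tO(\sqrt d/\eps^2)$ and with
$\tO(1/\eps)$ bits of QRAM and classical space. Without QRAM, time $\tO(\sqrt d/\eps^3)$ suffices.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:sample} with Theorem~\ref{thm:main} for error $\eps/2$. Without QRAM, read
the list with $\tO(1/\eps)$ gates: for each $s$, write down $v_s$ if the index register equals $s$.
\end{proof}

\section{Quantum query lower bound for Lasso}

All our lower bounds come from the following problem, a relaxed form of the distributional
set-finding problem of~\cite{CW23}.

\begin{definition}
Let $1\leq w\leq d/2$ and $1/4\leq q<q+\beta\leq3/4$. In the \emph{set-finding problem}
$\SF_{d,w,q,\beta}$ there is a hidden set $W\subseteq[d]$ of size $w$. The input
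$X\in\{-1,1\}^{N\times d}$ has independent entries, with $\Pr[X_{ij}=1]=q+\beta$ for $j\in W$
and $\Pr[X_{ij}=1]=q$ otherwise. An algorithm solves the problem if, for every $W$, with
probability at least $2/3$ it outputs a vector $\phi\in\R^d$ with
$\norm{\phi-e_W}_2^2\leq w/20$.
\end{definition}

The number $N$ of rows is arbitrary, and none of the bounds below depends on it.

\subsection{Finding a hidden set using a Lasso solver}

Let $\D_{p,W}$ be the distribution in which $y=1$ and the coordinates of $x\in\{-1,1\}^d$ are
independent, with $\Pr[x_j=1]=1/2+p$ for $j\in W$ and $\Pr[x_j=1]=1/2$ otherwise. A sample set
from $\D_{p,W}$ is an input to $\SF_{d,w,1/2,p}$.

\begin{theorem}\label{thm:lassored}
Let $|W|=w\geq2$, $p=1/(2w)$ and $\alpha=w/(w^2+w-1)$. If $\theta$ is a $1/(50w)$-minimizer for
Lasso with respect to $\D_{p,W}$, then $\norm{\theta/\alpha-e_W}_2^2\leq w/20$.
\end{theorem}

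\begin{proof}
We have $4/(5w)\leq\alpha\leq1/w$, where the first inequality is equivalent to $(w-2)^2\geq0$.
In particular $\theta^*=\alpha e_W$ is feasible. Next,
$\E[x_j(\ip{\theta^*}{x}-1)]=0$ for every $j$. For $j\notin W$ this follows from independence, and
for $j\in W$ the expectation is $\alpha(1+(w-1)/w^2)-1/w=0$. Hence the cross term vanishes when we
expand the loss around $\theta^*$:
\[
\frac1{50w}\geq L_{\D_{p,W}}(\theta)-L_{\D_{p,W}}(\theta^*)
=\E\big[\ip{\theta-\theta^*}{x}^2\big]\geq\frac34\norm{\theta-\theta^*}_2^2.
\]
The last step uses that the $x_j$ are independent, with variances at least $1-1/w^2\geq3/4$.
So $\norm{\theta/\alpha-e_W}_2^2\leq\frac43\cdot\frac1{50w}\cdot\frac{25w^2}{16}=w/24$.
\end{proof}

\subsection{Quantum query lower bound for the set-finding problem}\label{sec:coupling}

Let $k=\lfloor d/w\rfloor\geq2$, and note that $k-1\geq d/(3w)$. Fix disjoint blocks
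$J_1,\ldots,J_w\subseteq[d]$ of size $k$. Choose $W=\{z_1,\ldots,z_w\}$ by picking one uniform
element from each block independently, and choose a uniform block number $b\in[w]$ independently
of everything else.

From the output $\phi$ of an algorithm that solves $\SF_{d,w,q,\beta}$, define the guess
$\hat z_b$ to be the first $j\in J_b$ that maximizes $\phi_j$. If $\hat z_b\neq z_b$, then block
$b$ contributes at least $(1-\phi_{z_b})^2+\phi_{\hat z_b}^2\geq1/2$ to $\norm{\phi-e_W}_2^2$,
because $\phi_{\hat z_b}\geq\phi_{z_b}$. So a successful run guesses wrongly in at most $w/10$
blocks, and
\begin{equation}\label{eq:guess}
\Pr[\hat z_b=z_b]\geq\frac23\cdot\frac9{10}=\frac35.
\end{equation}

\begin{theorem}\label{thm:quantumSF}
Every quantum algorithm that solves $\SF_{d,w,q,\beta}$ makes $\Omega(\sqrt{dw}/\beta)$ queries.
\end{theorem}

\begin{proof}
Obtain $W'$ from $W$ by replacing $z_b$ with a uniform $z_b'\in J_b\setminus\{z_b\}$. Draw
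independent uniform numbers $u_{ij}\in[0,1]$. Set $X_{ij}=1$ if $u_{ij}\leq q+\beta\,(e_W)_j$, and
$X_{ij}=-1$ otherwise. Define $X'$ from $W'$ using the \emph{same} numbers $u_{ij}$. Then $X$ and
$X'$ are inputs with hidden sets $W$ and $W'$, and exchanging $(W,X)$ with $(W',X')$ preserves the
joint distribution of $(b,W,X,W',X')$.

By deferring measurements, we may assume that the algorithm alternates $Q$ queries with unitaries
that do not depend on the input. Let $\psi$ and $\psi'$ be its states on $X$ and $X'$ at the same
moment, and let $\Phi=\E\norm{\psi-\psi'}^2$. Initially $\Phi=0$. At the end, by~\eqref{eq:guess}
and symmetry, the guess for block $b$ equals $z_b$ with probability at least $3/5$ on $X$, and
with probability at most $2/5$ on $X'$. The probabilities that $\psi$ and $\psi'$ give to any
event differ by at most $\norm{\psi-\psi'}$. So at the end $\E\norm{\psi-\psi'}\geq1/5$, and
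$\Phi\geq1/25$.

Only queries change $\Phi$. Just before a query, let $a_{ij}$ and $a'_{ij}$ be the norms of the
components of $\psi$ and $\psi'$ that query position $(i,j)$. The $a_{ij}$ are determined by $X$,
the $a'_{ij}$ are determined by $X'$, and $\sum a_{ij}^2=\sum(a'_{ij})^2=1$. Both oracles preserve
the position register, and they act identically where $X_{ij}=X'_{ij}$. So the query changes
$\ip{\psi}{\psi'}$ by at most $2\sum_{X_{ij}\neq X'_{ij}}a_{ij}a'_{ij}$, and it changes
$\norm{\psi-\psi'}^2$ by at most twice that. The positions with $X_{ij}>X'_{ij}$ form the set
\[
F=\{(i,j):\ j=z_b\text{ and }q<u_{ij}\leq q+\beta\}.
\]
By symmetry, the positions with $X_{ij}<X'_{ij}$ contribute the same amount in expectation. By
Cauchy-Schwarz, the query therefore increases $\Phi$ by at most
\begin{equation}\label{eq:progress}
8\,\E\sum_{(i,j)\in F}a_{ij}a'_{ij}\ \leq\
8\,\Big(\E\sum_{(i,j)\in F}a_{ij}^2\Big)^{1/2}\Big(\E\sum_{(i,j)\in F}(a'_{ij})^2\Big)^{1/2}.
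\end{equation}

Condition on $(W,X)$. Each $u_{ij}$ is then uniform on an interval of length at least $1/4$, so
it lies in $(q,q+\beta]$ with probability at most $4\beta$. Independently, $z_b$ is uniform among
the $w$ elements of $W$. Hence each position lies in $F$ with probability at most $4\beta/w$, and
this bounds the first expectation on the right of~\eqref{eq:progress}. Now condition on $(W',X')$
instead. The same holds for the $u_{ij}$, while $z_b$ is uniform among the $w(k-1)$ elements of
the blocks that are outside $W'$. So the second expectation is at most $4\beta/(w(k-1))$.

Each query thus increases $\Phi$ by at most $32\beta/(w\sqrt{k-1})$, which gives
\[
Q\geq\frac{w\sqrt{k-1}}{800\beta}\geq\frac{\sqrt{dw}}{1400\beta}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:lasso}
Let $2\leq w\leq d/2$ and $p=1/(2w)$. Suppose that, for every $W$ of size $w$, a quantum algorithm
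finds a $1/(50w)$-minimizer for Lasso with respect to $\D_{p,W}$ with probability at least $2/3$.
Then it makes $\Omega(\sqrt d\,w^{1.5})$ queries. In particular, for $\eps\in[1/d,1/100]$, finding
an $\eps$-minimizer for Lasso requires $\Omega(\sqrt d/\eps^{1.5})$ quantum queries.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:lassored}, the algorithm solves $\SF_{d,w,1/2,p}$, so
Theorem~\ref{thm:quantumSF} applies. For the last claim take $w=\lfloor1/(50\eps)\rfloor$.
\end{proof}

With the choice $w=\lfloor1/\eps\rfloor$ of~\cite{CW23}, the corollary applies to
$\eps/50$-minimizers, where the reduction in~\cite{CW23} needs $\eps/8000$-minimizers.

\paragraph{Empirical loss.}
By Lemma~\ref{lem:sample}, this lower bound and the ones below also hold for algorithms that,
with probability $9/10$, find an $\eps/2$-minimizer with respect to a given sample set of size
$N\geq C\log(2d)/\eps^2$.

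\paragraph{Classical lower bound.}
Appendix~\ref{app:classical} derives the classical bound $\Omega(d/\eps^2)$ from the same
inequality~\eqref{eq:guess}.

\section{Quantum query lower bound for Ridge}

Let $\D'_{p,W}$ be the distribution in which $y=1$ and the coordinates of
$x\in\{\pm1/\sqrt d\}^d$ are independent, with $\Pr[x_j>0]=1/2+p$ for $j\in W$ and
$\Pr[x_j>0]=1/2-p$ otherwise. For $p\leq1/4$, a sample set from $\D'_{p,W}$ is a rescaled input to
$\SF_{d,w,1/2-p,2p}$. Let $\mathbf 1$ be the all-ones vector.

\begin{theorem}\label{thm:ridgered}
Let $|W|=w=\lfloor d/2\rfloor$, $\eps>0$ and $15\eps+1/d\leq p\leq1/4$. If $\theta$ is an
$\eps$-minimizer for Ridge with respect to $\D'_{p,W}$, then $\phi=(\sqrt d\,\theta+\mathbf 1)/2$
satisfies $\norm{\phi-e_W}_2^2\leq w/20$.
\end{theorem}

\begin{proof}
Consider the unit vector $\theta^*=(2e_W-\mathbf 1)/\sqrt d$, and let
$c=\ip{\theta}{\theta^*}\leq1$. We have $\E[x]=2p\theta^*$. Splitting the loss into a variance and
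a squared mean gives
\[
L_{\D'_{p,W}}(\theta)=(1-4p^2)\norm{\theta}_2^2/d+(1-2pc)^2.
\]
Subtract the same expression for $\theta^*$, and use
$\norm{\theta}_2^2-1\geq c^2-1\geq-2(1-c)$ and $2p(1+c)\leq1$:
\[
\eps\geq-\frac{2(1-c)}d+2p(1-c)\big(2-2p(1+c)\big)
\geq2\Big(p-\frac1d\Big)(1-c)\geq30\eps(1-c).
\]
Hence $\norm{\theta-\theta^*}_2^2\leq2(1-c)\leq1/15$, and
$\norm{\phi-e_W}_2^2=\frac d4\norm{\theta-\theta^*}_2^2\leq d/60\leq w/20$.
\end{proof}

\begin{corollary}\label{cor:ridge}
Let $\eps>0$ and $15\eps+1/d\leq p\leq1/4$. Suppose that, for every $W$ of size
$\lfloor d/2\rfloor$, a quantum algorithm finds an $\eps$-minimizer for Ridge with respect to
$\D'_{p,W}$ with probability at least $2/3$. Then it makes $\Omega(d/p)$ queries. In particular,
for $\eps\in[1/d,1/100]$, finding an $\eps$-minimizer for Ridge requires $\Omega(d/\eps)$ quantum
queries.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:ridgered} and~\ref{thm:quantumSF}. For the last claim take $p=16\eps$.
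\end{proof}

With the choice $p=1/\lfloor1/\eps\rfloor$ and $\eps\in(2/d,1/1000)$ of~\cite{CW23}, the corollary
applies to $\eps/30$-minimizers, where the reduction in~\cite{CW23} needs $\eps/1000$-minimizers.

\section{Future work}

Our proofs do not close the two gaps in the dependence on $\eps$ that were left in~\cite{CW23}.
\begin{itemize}
\item For Lasso, the bounds differ by a factor of about $1/\sqrt\eps$. Algorithm~\ref{alg:lasso}
pays for a full search for every vertex, although quantum search finds many marked items at a
lower cost per item. Can one append many vertices in each round and still make enough progress?
\item For Ridge, does some quantum algorithm come closer to $d/\eps$ than the classical
$\tO(d/\eps^2)$?
\end{itemize}

\begin{thebibliography}{DLPRV23}

\bibitem[Aar06]{Aar06}
Scott Aaronson.
\newblock Lower bounds for local search by quantum arguments.
\newblock {\em SIAM Journal on Computing}, 35(4):804--824, 2006.

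\bibitem[ACFS02]{ACFS02}
Peter Auer, Nicol\`o Cesa-Bianchi, Yoav Freund, and Robert Schapire.
\newblock The nonstochastic multiarmed bandit problem.
\newblock {\em SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[AGGW20]{AGGW20}
Joran van Apeldoorn, Andr\'as Gily\'en, Sander Gribling, and Ronald de Wolf.
\newblock Quantum SDP-solvers: better upper and lower bounds.
\newblock {\em Quantum}, 4:230, 2020.

\bibitem[Amb02]{Amb02}
Andris Ambainis.
\newblock Quantum lower bounds by quantum arguments.
\newblock {\em Journal of Computer and System Sciences}, 64(4):750--767, 2002.

\bibitem[Ass83]{Ass83}
Patrice Assouad.
\newblock Deux remarques sur l'estimation.
\newblock {\em Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 296:1021--1024, 1983.

\bibitem[Bae26]{Bae26}
Egil Bae.
\newblock Query-optimal quantum minimum finding from numerical estimators.
\newblock arXiv:2611.26606, 2026.

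\bibitem[BCW98]{BCW98}
Harry Buhrman, Richard Cleve, and Avi Wigderson.
\newblock Quantum vs.\ classical communication and computation.
\newblock In {\em Proceedings of STOC}, pages 63--68, 1998.

\bibitem[BE26]{BE26}
Shalev Ben-David and M.~H. Ebtehaj.
\newblock Distributional quantum query complexity.
\newblock arXiv:2610.06835, 2026.

\bibitem[BHMT02]{BHMT02}
Gilles Brassard, Peter H{\o}yer, Michele Mosca, and Alain Tapp.
\newblock Quantum amplitude amplification and estimation.
\newblock {\em Contemporary Mathematics}, 305:53--74, 2002.
\newblock arXiv:quant-ph/0005055.

\bibitem[BL20]{BL20}
Aleksandrs Belovs and Troy Lee.
\newblock The quantum query complexity of composition with a relation.
\newblock arXiv:2004.06439, 2020.

\bibitem[BPZ17]{BPZ17}
G\'abor Braun, Sebastian Pokutta, and Daniel Zink.
\newblock Lazifying conditional gradient algorithms.
\newblock In {\em Proceedings of ICML}, 2017.
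\newblock arXiv:1610.05120.

\bibitem[CSS11]{CSS11}
Nicol\`o Cesa-Bianchi, Shai Shalev-Shwartz, and Ohad Shamir.
\newblock Efficient learning with partially observed attributes.
\newblock {\em Journal of Machine Learning Research}, 12:2857--2878, 2011.

\bibitem[CT06]{CT06}
Thomas Cover and Joy Thomas.
\newblock {\em Elements of Information Theory}.
\newblock Wiley, second edition, 2006.

\bibitem[CW23]{CW23}
Yanlin Chen and Ronald de Wolf.
\newblock Quantum algorithms and lower bounds for linear regression with norm constraints.
\newblock In {\em Proceedings of ICALP}, 2023.
\newblock Theorem numbers refer to the full version, arXiv:2110.13086.

\bibitem[DLPRV23]{DLPRV23}
Joao Doriguello, Debbie Lim, Chi Seng Pun, Patrick Rebentrost, and Tushar Vaidya.
\newblock Quantum algorithms for the pathwise Lasso.
\newblock arXiv:2312.14141, 2023.

\bibitem[FG16]{FG16}
Robert Freund and Paul Grigas.
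\newblock New analysis and results for the Frank-Wolfe method.
\newblock {\em Mathematical Programming}, 155:199--230, 2016.
\newblock arXiv:1307.0873.

\bibitem[FW56]{FW56}
Marguerite Frank and Philip Wolfe.
\newblock An algorithm for quadratic programming.
\newblock {\em Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[GJW24]{GJW24}
Minbo Gao, Zhengfeng Ji, and Qisheng Wang.
\newblock Quantum approximate $k$-minimum finding.
\newblock arXiv:2412.16586, 2024.

\bibitem[HK70]{HK70}
Arthur Hoerl and Robert Kennard.
\newblock Ridge regression: biased estimation for nonorthogonal problems.
\newblock {\em Technometrics}, 12(1):55--67, 1970.

\bibitem[HK12]{HK12}
Elad Hazan and Tomer Koren.
\newblock Linear regression with limited observation.
\newblock In {\em Proceedings of ICML}, 2012.
\newblock arXiv:1206.4678.

\bibitem[HL25]{HL25}
Jianhao He and John C.~S. Lui.
\newblock Quantum algorithms for projection-free sparse convex optimization.
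\newblock arXiv:2507.08543, 2025.

\bibitem[Tib96]{Tib96}
Robert Tibshirani.
\newblock Regression shrinkage and selection via the Lasso.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 58:267--288, 1996.

\bibitem[WKS16]{WKS16}
Nathan Wiebe, Ashish Kapoor, and Krysta Svore.
\newblock Quantum perceptron models.
\newblock In {\em Proceedings of NIPS}, 2016.

\end{thebibliography}

\appendix
\section{Classical lower bound for Lasso}\label{app:classical}

We use two textbook facts about relative entropy, measured in nats~\cite{CT06}. By the chain
rule, the relative entropy of two random sequences is the sum of the conditional relative
entropies of their terms, averaged under the first distribution. By Pinsker's inequality,
$|P(E)-P'(E)|\leq\sqrt{\mathrm{KL}(P\|P')/2}$ for every event $E$. Also, $\ln x\leq x-1$ shows
that a coin of bias $q$ has relative entropy at most
$\beta^2/((q+\beta)(1-q-\beta))\leq6\beta^2$ with respect to a coin of bias
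$q+\beta\in[1/4,3/4]$.

\begin{theorem}\label{thm:classicalSF}
Every classical algorithm that solves $\SF_{d,w,q,\beta}$ makes $\Omega(d/\beta^2)$ queries.
\end{theorem}

\begin{proof}
Use the blocks of Section~\ref{sec:coupling}, and fix the random bits of the algorithm so
that~\eqref{eq:guess} still holds. Suppose it makes at most $Q$ queries; we may assume that it
never repeats one. Let $\mathcal A_b$ run the algorithm and output $\hat z_b$, but abort rather
than make more than $m=20Q/w$ queries to the columns of $J_b$. In any run, at most $w/20$ blocks
receive more than $m$ queries. So for uniform $b$, the output of $\mathcal A_b$ is $z_b$ with
probability at least $3/5-1/20=11/20$. Fix $b$ and the elements of $W$ outside $J_b$ so that this
remains true.

For $j\in J_b$, let $P_j$ be the distribution of the sequence of answers that $\mathcal A_b$
receives when $z_b=j$. Let $P_0$ be this distribution when every column of $J_b$ has bias $q$.
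Let $n_j$ be the expected number of queries to column $j$ under $P_0$, so that
$\sum_{j\in J_b}n_j\leq m$. The inputs behind $P_0$ and $P_j$ differ in distribution only in
column $j$, so the chain rule gives $\mathrm{KL}(P_0\|P_j)\leq6\beta^2n_j$. The events $E_j$ that
$\mathcal A_b$ outputs $j$ are disjoint. By Pinsker's inequality and concavity of the square root,
\[
\frac{11}{20}\leq\frac1k\sum_{j\in J_b}P_j(E_j)
\leq\frac1k\sum_{j\in J_b}\Big(P_0(E_j)+\beta\sqrt{3n_j}\Big)
\leq\frac12+\beta\sqrt{\frac{60Q}{wk}}.
\]
Hence $Q\geq wk/(24000\beta^2)$, and $wk\geq d/2$.
\end{proof}

\begin{corollary}\label{cor:classical}
A classical algorithm for the task of Corollary~\ref{cor:lasso} makes $\Omega(dw^2)$ queries. In
particular, for $\eps\in[1/d,1/100]$, finding an $\eps$-minimizer for Lasso requires
$\Omega(d/\eps^2)$ classical queries.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lassored} and~\ref{thm:classicalSF}, and take
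$w=\lfloor1/(50\eps)\rfloor$ for the last claim.
\end{proof}

The corresponding bound in~\cite{CW23} is $\tilde\Omega(d/\eps^2)$ for
$\eps\in(1/\sqrt d,1/200)$.

\end{document}
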